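# The Price of Robustness in Bayesian Optimization: Exact Regret Exponents for Matérn Priors and Hölder Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) owes its efficiency to a Gaussian process (GP) prior, and it can fail when that prior is wrong. Conformal calibration repairs coverage at the queried inputs, but this does not ensure that an optimum is found. This paper determines the cost of ensuring it. On the unit cube in any fixed dimension, we characterize all cumulative regret exponents that one optimizer can attain simultaneously on average under Matérn and squared exponential priors, and in the worst case over Hölder classes of every order. The converse holds for Gaussian noise, and achievability holds for all median-zero noise satisfying a margin condition. For a prior of smoothness $\nu$ and a class of order $s$, there is a transition at $s=\min\{\nu,2\}/2$. Below it, attaining the minimax exponent on the class forces the Bayesian regret polynomially above $\sqrt T$. Above it, for $s<\nu$, any BO algorithm can be safeguarded to attain the minimax exponent, while its Bayesian regret under Gaussian noise grows by a factor of at most $1+o(1)$.

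## I. Introduction

### A. Motivation

BO uses a GP model to decide which parts of the input space need no further queries. If the objective is rougher than the model predicts, a discarded region may contain the optimum.

Kim, Zecchin, Park, Kang and Simeone [1] set the goal of BO with guarantees that survive prior misspecification and need little knowledge of the noise. Their method, LOCBO, recalibrates the GP by localized online conformal prediction (CP). Its guarantees concern the queried inputs and do not bound the distance from the optimum. Their experiments show that the degree of localization matters, and they leave its automatic selection open.

This paper addresses the question behind that goal: *what can be guaranteed when the prior is wrong, and how much must be given up when it is right?*

### B. State of the Art

Offline CP [2], online CP [1], [3] and confidence sequences [4] correct the uncertainty estimates of a misspecified GP. Regret bounds are available for objectives that are uniformly close to a reproducing kernel Hilbert space (RKHS) ball. They contain a term equal to the horizon $T$ times at least the approximation error [5], [6].

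Under a correct prior, regret of order $\sqrt T$ up to logarithms was established in one dimension for smooth kernels [7] and Brownian motion [8]. Iwazaki [9] obtained it with high probability for sufficiently smooth kernels in any dimension. These results give no guarantee when the prior is wrong.

Without a prior, the minimax regret exponent on a Hölder class of order $s$ is $(s+d)/(2s+d)$ [10], [11]. Locatelli and Carpentier [12] showed that it cannot be attained for two orders at once. Hadiji [13] found the admissible trade-offs among such classes, and [11], [14] treat higher-order smoothness and RKHS balls.

References [12] and [13] are the closest to this work. For $d=1$, condition (7) below is Hadiji's inequality. The lower bound in [12] allows a margin exponent, which measures the size of the near-optimal set, and we adapt its hidden-peak argument. Both papers compare worst-case guarantees with each other. We compare them with Bayesian guarantees, following the restricted Bayes principle of Hodges and Lehmann [15], and find a regime in which the conflict disappears.

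### C. Main Contributions

Let $a=\min\{\nu,2\}$, where $\nu$ is the smoothness of a Matérn prior and $\nu=\infty$ denotes the squared exponential prior. All results are asymptotic in $T$, with the dimension fixed. Lower bounds use Gaussian noise. Upper bounds allow any noise satisfying Assumption 1, unless stated otherwise.

- We give necessary and sufficient conditions for a family of Bayesian and worst-case regret exponents to be achievable by one optimizer (Theorem 1). The optimizer, multiscale localized optimization (MILO), controls its localization scales from the data.
- For $s<a/2$, we find the exact polynomial price of minimax robustness (Corollary 1). For $a/2<s<\nu$, we safeguard any BO algorithm, including LOCBO, at a factor $1+o(1)$ in its Bayesian regret under Gaussian noise (Theorem 2).
- For $s<a$, we find the optimal exponent of the prior-expected width of an interval for $\max f$ that is valid on the class (Theorem 3). The width is polynomially larger than $T^{-1/2}$, even where robust optimization is free.

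The two endpoint rates, Bayesian and minimax, are rederived because the proofs need them. Our contribution is the trade-off between them.

### D. Organization

Section II defines the problem, and Section III reviews what calibration provides. Section IV presents the methods and their guarantees. Section V gives an example, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Definition

We maximize a continuous function $f$ on $\mathcal X=[0,1]^d$. An optimizer knows $T$ and may randomize. At round $t$ it selects $x_t$ and observes $y_t=f(x_t)+\xi_t$. With $f^*=\max_{\mathcal X}f$, the gap and the cumulative regret are
$$\Delta_f(x)=f^*-f(x),\qquad R_T=\sum_{t=1}^T\Delta_f(x_t).$$

**Assumption 1 (Balanced noise with a margin).** There is an unknown $c_\xi\in(0,1/2]$ such that, conditionally on $f$, the past and $x_t$,
$$\max\{\Pr[\xi_t>u],\ \Pr[\xi_t<-u]\}\le \tfrac12-c_\xi u\qquad\text{for all }u\in[0,1].$$

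The noise may depend on the input and the history, and it need not have a mean. *Gaussian noise* refers to the special case of i.i.d. $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

### A. Gaussian Processes and Hölder Classes

A *prior of smoothness $\nu$* is a centered stationary GP with an isotropic Matérn-$\nu$ kernel if $0<\nu<\infty$, or a squared exponential kernel if $\nu=\infty$. Its length scale and amplitude are arbitrary positive constants. We write $a=a_\nu=\min\{\nu,2\}$.

For $s>0$, let $r=\lceil s\rceil-1$. The norm $\|f\|_s$ is the largest supremum norm of a partial derivative of order at most $r$, plus the largest $(s-r)$-Hölder seminorm of a partial derivative of order $r$. We set $\mathcal H(s,L)=\{f:\|f\|_s\le L\}$. Thus $s=1$ gives Lipschitz objectives.

### B. Regret Profiles

A *profile* is a pair of functions $\theta:(0,\infty)\to[0,1]$ and $\beta:(0,\infty]\to[0,1]$. An optimizer *achieves* it if
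$$\sup_{f\in\mathcal H(s,L)}\mathbb E_f[R_T]\le T^{\theta(s)+o(1)},\qquad \mathbb E_{f\sim\Pi}\,\mathbb E_f[R_T]\le T^{\beta(\nu)+o(1)} \tag{1}$$
for all $s,L,\nu$ and every prior $\Pi$ of smoothness $\nu$. The two quantities are the *worst-case regret* and the *Bayesian regret*. The $o(1)$ terms may depend on the class, the prior and $c_\xi$.

## III. Prior Art: Calibration Along the Query Path

LOCBO maintains intervals $\Gamma_t(x)$ with target miscoverage $\alpha$, using a localization kernel bounded by $\kappa$. If both $\{\xi_t\ge0\}$ and $\{\xi_t\le0\}$ have probability at least $b_\xi>0$, then [1, Lemma 2] gives
$$\frac1T\sum_{t=1}^T\Pr[f(x_t)\notin\Gamma_t(x_t)]\le\frac{\alpha+\kappa+O(T^{-1/2})}{b_\xi}. \tag{2}$$

Two things separate (2) from a regret guarantee. First, it holds for every query sequence, including one that never leaves a suboptimal point. Controlling regret requires information about inputs that the model has discarded.

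Second, $b_\xi>0$ does not identify the objective. Take $f_\pm(x)=\pm x^{(1)}$ with noise $\mathcal N(\mp x^{(1)},1)$, where $x^{(1)}$ is the first coordinate. Both instances have $b_\xi>0$ and produce the same observation law. Their gaps sum to one, so every optimizer has expected regret at least $T/2$ on one of them. Assumption 1 is a quantitative form of the balanced case $b_\xi=1/2$.

## IV. Multiscale Localized Optimization

### A. Overview

MILO runs one search for each value $s$ in a grid. Search $s$ uses the localization scale suited to order $s$. The searches advance together through precision levels $\varepsilon_j=2^{-j}$, $j\ge0$, and share a lower bound $\ell_j$ on $f^*$. The shared bound limits the damage caused by a search whose scale is wrong.

The design draws on zooming [16], parallel searches over smoothness values [17], local polynomial approximation [11], [18] and barycentric spanners [19].

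For large $T$, set
$$\Lambda=(\log T)^2,\qquad n=\lceil\log\log T\rceil,\qquad \mathcal S=\{1/n,2/n,\dots,n\}.$$
Let $\mathcal P$ be the space of polynomials of degree at most $n$, and let $D=\dim\mathcal P$ and $K=2D+1$. Let $h_j(s)$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ with $\Lambda h^s\le\varepsilon_j$. A *cell* is a closed dyadic cube in $\mathcal X$. We initialize $\ell_{-1}=-\infty$.

### B. Denoising by Sequential Tests

A *level-$j$ test* of a point $z$ proceeds through blocks $i=0,\dots,j$. Block $i$ queries $z$ exactly $2\lceil\Lambda4^i\rceil+1$ times. If the median of these observations is below $\ell_{j-1}-5K\varepsilon_i$, the test stops and rejects $z$. If no block rejects, the test accepts $z$ and returns the last median, denoted $\hat f(z)$.

### C. Localized Searches

Every nonempty compact set $S$ contains at most $D$ *nodes* $z_m$, with associated polynomials $w_m$, such that
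$$|w_m|\le1\quad\text{and}\quad p=\sum_m p(z_m)\,w_m\quad\text{on }S,\text{ for all }p\in\mathcal P. \tag{3}$$
To obtain them, fix a basis of $\mathcal P|_S$, choose the nodes to maximize the absolute determinant of its evaluation matrix, and apply Cramer's rule.

At level $j$, search $s$ holds a list of $M_j(s)$ pairs $(Q,S)$. Here $Q$ is a cell of side $h_j(s)$, and $S\subseteq Q$ is nonempty and compact. The initial list contains $(Q,Q)$ for every cell of side $h_0(s)$.

**Algorithm 1: Level $j$ of MILO**

1. For each pair $(Q,S)$ of each running search, test the nodes of $S$. If all are accepted, form $g=\sum_m\hat f(z_m)w_m$ and test a maximizer of $g$ on $S$. The pair *passes* if all these tests accept.
2. Let $\ell_j$ be the maximum of $\ell_{j-1}$ and the values $\hat f(z)-\varepsilon_j$ over accepted points. Let $\hat x_j$ be the point that produced this value.
3. For each passing pair, set $S^+=\{x\in S:g(x)\ge\ell_j-K\varepsilon_j\}$. The next list of its search receives $(Q',S^+\cap Q')$ for each cell $Q'\subseteq Q$ of side $h_{j+1}(s)$ that meets $S^+$.

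All sets are semialgebraic, so the selections can be made measurably.

### D. Controlling the Localization

MILO takes as input a function $\delta:(0,\infty)\to(0,1/2]$. Search $s$ runs level $j$ if it ran all earlier levels, its list is nonempty, and
$$2^j\le T^{\delta(s)}\qquad\text{or}\qquad 2^jM_j(s)\le\sqrt T. \tag{4}$$
The first condition enforces the precision needed for robustness. The second lets a search continue for as long as the data show it to be cheap. Once all searches have stopped, MILO queries the latest $\hat x_j$ until round $T$.

### E. Safeguarding a Given Optimizer

Let $\mathsf B$ be any optimizer, such as LOCBO, and fix $s>0$. The *safeguarded optimizer* first runs search $s$ alone through level $J=\lfloor\frac{s}{2s+d}\log_2T\rfloor$. It then sets $U=\ell_J+3K\varepsilon_J$, starts $\mathsf B$ afresh, and tracks the running sum
$$Z=\sum\Big(\tfrac12-\mathbb 1\{y_t>U\}\Big) \tag{5}$$
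over the rounds played by $\mathsf B$. If $Z$ exceeds $K\Lambda T\varepsilon_J$, it abandons $\mathsf B$ and queries $\hat x_J$ for the remaining rounds.

The statistic (5) is the cumulative coverage error used in online CP, applied to an upper bound on $f^*$. Monitoring followed by a single switch also appears in [20].

### F. Theoretical Guarantees

We first analyze a fixed objective, then the geometry of GP paths, and finally combine the two.

We write $A\lesssim B$ if $A\le B\exp(C(\log\log T)^2)$ with $C$ depending only on $d$. The hidden factor is $T^{o(1)}$. We call $f$ *$s$-regular* if $\Delta_f\le\Lambda$ and, on every cell of side $h$, some polynomial in $\mathcal P$ approximates $f$ uniformly within $\Lambda h^s$.

**Lemma 1 (Coverage of the optimum).** *Under Assumption 1, there is an event $\mathcal G$ of probability at least $1-2Te^{-4c_\xi^2\Lambda}$ on which the following hold. For any $f$, we have $\ell_j\le f(\hat x_j)$ at every level. If $f$ is $s$-regular and search $s$ completes level $j$, then its next list is nonempty and*
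$$f^*\le\ell_j+3K\varepsilon_j.$$

Unlike (2), this covers the value at the unknown maximizer. To measure its cost, let $N_f(\varepsilon,h)$ count the cells of side $h$ that contain a point of gap at most $\varepsilon$. Define
$$N_j(s)=N_f\big(12K\varepsilon_j,h_j(s)\big),\qquad V_f(s)=\max_{j:\,2^j\le T^{\delta(s)}}2^jN_j(s).$$

**Lemma 2 (Regret for a fixed objective).** *If $f$ is $s_0$-regular for some $s_0\in\mathcal S$, then on $\mathcal G$ MILO satisfies*
$$R_T\lesssim\min\Big\{T^{1-\delta(s_0)},\ \sqrt T\max_{2^j\le\sqrt T}N_j(s_0)\Big\}+\sum_{s\in\mathcal S}V_f(s). \tag{6}$$

The sum in (6) is the price of robustness. It is small when few cells are nearly optimal, as the next lemma shows for GP paths. A count of this kind for Brownian motion appears in [21].

**Lemma 3 (Near-optimal cells of a GP).** *For every prior of smoothness $\nu$ and every $\eta>0$, there is $C$ such that, for all $\varepsilon>0$ and dyadic $h\le 1$,*
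$$\mathbb E\,N_f(\varepsilon,h)\le C(1+\varepsilon^{-\eta})\big(1+\varepsilon^{1/a}/h\big)^d.$$

**Lemma 4 (Bayesian lower bound).** *Under Gaussian noise and any prior of smoothness $\nu$, every optimizer has Bayesian regret at least $T^{1/2-o(1)}$.*

We can now state the main result.

**Theorem 1 (Achievable profiles).** *Consider the conditions*
$$\theta(s')\ge(1-\theta(s))\Big(1+\frac ds\Big)\qquad\text{for all }s,s', \tag{7}$$
$$\beta(\nu)\ge\max\Big\{\frac12,\ (1-\theta(s))\Big(1+\frac ds-\frac d{a_\nu}\Big)\Big\}\qquad\text{for all }s,\nu. \tag{8}$$

*(i) If they hold, MILO achieves $(\theta,\beta)$ under every noise satisfying Assumption 1, with the input*
$$\delta(s)=\min\Big\{\frac12,\ \frac{\inf_{s'}\theta(s')}{1+d/s},\ \inf_\nu\frac{\beta(\nu)}{1+d(1/s-1/a_\nu)_+}\Big\}. \tag{9}$$

*(ii) If any optimizer achieves $(\theta,\beta)$ under Gaussian noise, they hold. This remains true if (1) is required for only one radius $L$ per order and one prior per smoothness.*

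The conditions have a direct interpretation. To keep its worst-case regret well below $T\varepsilon$, an optimizer must exclude peaks of height $\varepsilon$ and width $\varepsilon^{1/s}$. Excluding one costs about $1/\varepsilon$ in regret. A nearly flat objective has $\varepsilon^{-d/s}$ hiding places, which gives (7). On a GP path, only a fraction of about $\varepsilon^{d/a}$ of them are high enough to matter, which gives (8).

**Corollary 1 (One prior and one class).** *Fix $\nu$ and $s$. Under Gaussian noise, a worst-case exponent $\theta\le1$ and a Bayesian exponent $\beta\le1$ are jointly achievable if and only if*
$$\theta\ge\frac{s+d}{2s+d},\qquad \beta\ge\max\Big\{\frac12,\ (1-\theta)\Big(1+\frac ds-\frac da\Big)\Big\}.$$
*In particular, the best Bayesian exponent among optimizers with the minimax exponent is*
$$\frac12+\frac{d}{2s+d}\Big(\frac12-\frac sa\Big)_+ .$$

Thus both optimal exponents are attainable exactly when $s\ge a/2$. Since $a\le2$, Theorem 1 also provides one optimizer with the minimax exponent on Lipschitz objectives and exponent $1/2$ under all the priors at once.

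Strictly above the threshold, even the leading constant can be preserved.

**Theorem 2 (Robustness at no first-order cost).** *Safeguard any optimizer $\mathsf B$ with parameter $s$.*

*(i) Under Assumption 1, the worst-case regret on every $\mathcal H(s,L)$ is at most $T^{(s+d)/(2s+d)+o(1)}$.*

*(ii) Under Gaussian noise and any prior of smoothness $\nu$ with $a/2<s<\nu$, the Bayesian regret is at most $1+o(1)$ times that of $\mathsf B$.*

The optimizer $\mathsf B$ may be Bayes-optimal. The result therefore holds without knowing the optimal Bayesian regret or its constant.

Finally, we ask whether the optimizer can certify the accuracy that it attains.

**Theorem 3 (Calibrated intervals for the optimum).** *Fix a prior of smoothness $\nu$, an order $s<a$, a radius $L$ and $\alpha\in(0,1/2)$. Under Gaussian noise, consider all methods that use $T$ queries to output an interval containing $f^*$ with probability at least $1-\alpha$ for every $f\in\mathcal H(s,L)$. The smallest expected width under the prior is*
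$$T^{-1/(2+d/s-d/a)+o(1)}.$$

This exponent equals the local minimax exponent of [18] with volume exponent $d/a$. Certificates for Lipschitz objectives are studied in [22]. For $a/2<s<a$, a robust optimizer can have average Bayesian regret $T^{-1/2+o(1)}$, yet no interval that is valid on the class can be that narrow.

## V. Example

The synthetic benchmark in [1] uses a Matérn-5/2 prior with $d=2$. Here $a=2$, and the transition occurs at Lipschitz objectives. Table I evaluates Corollary 1 in this setting.

**Table I. Regret exponents for a Matérn-5/2 prior in two dimensions**

| Order $s$ | Minimax $\theta$ | Best $\beta$ at minimax $\theta$ | Best $\theta$ at $\beta=1/2$ |
|---|---|---|---|
| 3/2 | 7/10 | 1/2 | 7/10 |
| 1 | 3/4 | 1/2 | 3/4 |
| 1/2 | 5/6 | 2/3 | 7/8 |
| 1/4 | 9/10 | 4/5 | 15/16 |

Theorem 2 applies to the first row. The last two rows show a loss that no optimizer can avoid, whatever calibration scheme it uses.

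## VI. Conclusion

We have characterized the regret exponents that can be attained jointly under Matérn or squared exponential priors and over Hölder classes. Minimax robustness leaves the Bayesian exponent unchanged exactly when $s\ge\min\{\nu,2\}/2$.

The subpolynomial factors in our bounds are large, and we make no claim about performance at small budgets. Open problems include the subpolynomial price at $s=a/2$, the corresponding region for RKHS balls, and practical versions of the safeguard.

## Appendix

### A. Preliminaries

Constants $c,C>0$ do not depend on $T$ and may change from line to line. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. We use the following standard facts.

**(F1)** For $\gamma<\nu$, the paths of the prior have finite $\|\cdot\|_\gamma$ norm on every cube. The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm [23]. The radial profile $\tilde k$ of the kernel $k$ has a negative derivative on $(0,\infty)$. If $\nu>2$, then $-\tilde k'(r)\ge cr$ on bounded intervals.

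**(F2)** A centered Gaussian measure on a separable Banach space has a norm with Gaussian tails, and its support contains its RKHS. For $\phi$ in the RKHS, the law of $f+\phi$ has density $\exp(W-\|\phi\|_k^2/2)$ with respect to that of $f$, where $W\sim\mathcal N(0,\|\phi\|_k^2)$ [24]. We apply this in the closure of the smooth functions under $\|\cdot\|_\gamma$, which is separable and contains the paths for $\gamma<\nu$.

**(F3)** Let $P_f$ be the law of the interaction with $f$ under Gaussian noise. Then
$$\mathrm{KL}(P_f\|P_g)=\frac1{2\sigma^2}\sum_t\mathbb E_f\big[(f(x_t)-g(x_t))^2\big],$$
and the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

By Taylor's theorem, for fixed $\gamma$ and large $T$, any $f$ with $\|f\|_\gamma\le c\Lambda$ is $s$-regular for all $s\le\gamma$. By (F1) and (F2), under a prior with $\nu>\gamma$, the other objectives have probability smaller than every power of $T$. They contribute $o(1)$ to the Bayesian regret, since $R_T\le2T\|f\|_\gamma$. For regular $f$, the complement of $\mathcal G$ also contributes $o(1)$. We omit these terms below.

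### B. Proof of Lemma 1

For the analysis, extend the run beyond round $T$ with noiseless observations. Let $\mathcal G$ be the event that every block of index $i$ has its median within $\varepsilon_i$ of the value of $f$ at the tested point.

If the median of a block of length $m$ is too high, more than half of its noise variables exceed $\varepsilon_i$. By Assumption 1 and the Azuma–Hoeffding inequality, this has conditional probability at most $e^{-2mc_\xi^2\varepsilon_i^2}\le e^{-4c_\xi^2\Lambda}$. The other direction is identical. At most $T$ blocks contain noisy observations, so a union bound gives the stated probability.

On $\mathcal G$, every accepted point has $\hat f(z)-\varepsilon_j\le f(z)$. Hence $\ell_j\le f(\hat x_j)\le f^*$.

Now let $f$ be $s$-regular, with a maximizer $x^*$. We show by induction that the level-$j$ list of search $s$ has two properties:

- Some set $S$ contains $x^*$.
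- Every point of every set $S$ satisfies $f\ge\ell_{j-1}-4K\varepsilon_j$.

Both hold at $j=0$. Suppose they hold at level $j$. Every median in block $i\le j$ is at least $\ell_{j-1}-(4K+1)\varepsilon_i$, so all pairs pass.

For a pair $(Q,S)$, choose $p\in\mathcal P$ with $|f-p|\le\varepsilon_j$ on $Q$. By (3), on $S$,
$$|g-f|\le\sum_m|\hat f(z_m)-p(z_m)|+|p-f|\le(2D+1)\varepsilon_j=K\varepsilon_j.$$
If $x^*\in S$, the tested maximizer of $g$ has value at least $f^*-2K\varepsilon_j$. Therefore $\ell_j\ge f^*-(2K+2)\varepsilon_j\ge f^*-3K\varepsilon_j$.

For this pair, $g(x^*)\ge f^*-K\varepsilon_j\ge\ell_j-K\varepsilon_j$, so $x^*\in S^+$. For every pair, the points of $S^+$ satisfy $f\ge\ell_j-2K\varepsilon_j=\ell_j-4K\varepsilon_{j+1}$. This completes the induction. ∎

### C. Proof of Lemma 2

Let $j_0$ be the last level run by search $s_0$ in the extended run. By (4), every level that is run has $2^j\le\sqrt T$. Lemma 1 and the monotonicity of $\ell_j$ give
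$$f^*-\ell_{j-1}\le3K\varepsilon_{\min\{j-1,\,j_0\}}\qquad(j\ge1). \tag{10}$$

*List sizes.* Each pair has at most $2^{d(n+1)}\lesssim1$ successors, and each cell occurs at most once in a list. Also,
$$M_j(s),\ N_j(s)\le h_j(s)^{-d}\lesssim2^{jd/s}. \tag{11}$$
A pair that passes level $j$, with $1\le j\le j_0$, contains a point where $f\ge\ell_{j-1}-6K\varepsilon_j$. By (10), its gap is at most $12K\varepsilon_j$. Hence every search $s$ that runs level $j$ satisfies
$$M_{j+1}(s)\lesssim N_j(s)\qquad(0\le j\le j_0), \tag{12}$$
where the case $j=0$ follows from (11) and $N_0(s)\ge1$.

*Cost of a test.* A level-$j$ test of $z$ reaches block $i\ge1$ only if $f(z)\ge\ell_{j-1}-6K\varepsilon_{i-1}$. In that case,
$$\Delta_f(z)\le f^*-\ell_{j-1}+12K\varepsilon_i. \tag{13}$$
By (10), this is at most $3K\varepsilon_{j_0}+18K\varepsilon_i$. Queries in block $0$ have gap at most $\Lambda$. Queries made after all searches stop have gap at most $3K\varepsilon_{j_0}$.

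Charge $3K\varepsilon_{j_0}$ to each of the $T$ rounds. Since block $i$ has length $\lesssim4^i$, the remaining cost of a level-$j$ test is $\lesssim2^j$. Each pair needs at most $D+1$ tests, so
$$R_T\lesssim T2^{-j_0}+\sum_{j,s}2^jM_j(s).$$
The sum ranges over the levels that start within the horizon and the searches that run them.

*Levels $j>j_0$.* Each pair that passed level $j-1$ used at least $4^{j-1}$ queries within the horizon. Thus $\sum_sM_j(s)\lesssim T4^{-j}$, and these levels contribute $\lesssim T2^{-j_0}$ in total.

*Levels $j\le j_0$.* There are $\lesssim1$ terms. A term satisfying the second condition in (4) is at most $\sqrt T$. A term satisfying the first is $\lesssim V_f(s)$, by (11) for $j=0$ and by (12) otherwise.

*The last level.* Search $s_0$ has a nonempty list at level $j_0+1$, so both conditions in (4) fail there. Together with (12), this gives
$$T2^{-j_0}\lesssim\min\{T^{1-\delta(s_0)},\ \sqrt T\,N_{j_0}(s_0)\}.$$
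The right side is at least $\sqrt T$, so it also absorbs the $\sqrt T$ terms. This proves (6). ∎

### D. Proof of Lemma 3

The idea is that a shift of bounded RKHS norm moves the maximizer next to any nearly optimal cell, while a maximizer can be next to only boundedly many cells.

For $\varepsilon>1$, use $N_f\le h^{-d}$. For $\varepsilon\le1$, first take the dyadic $h$ with $h\le\varepsilon^{1/a}<2h$. For each cell $Q$ of side $h$ and center $z$, we construct $\phi_Q$ such that
$$\|\phi_Q\|_k\le C_0,\qquad \min_Q\phi_Q-\sup_{\|x-z\|\ge2\sqrt d\,h}\phi_Q(x)>\varepsilon, \tag{14}$$
with $C_0$ independent of $Q$ and $\varepsilon$.

If $\nu\le2$, take $\phi_Q=2\varepsilon\psi((\cdot-z)/h)$. Its $H^{\nu+d/2}$ norm is at most $C\varepsilon h^{-\nu}\le4C$ by scaling, so (14) follows from (F1).

If $\nu>2$, take $\phi_Q=\lambda k(\cdot,z)$. By (F1), the difference in (14) is at least
$$\lambda\big(\tilde k(\sqrt d\,h/2)-\tilde k(2\sqrt d\,h)\big)\ge c\lambda h^2.$$
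Since $\varepsilon<4h^2$, a large constant $\lambda$ suffices.

Let $E_Q$ be the set of continuous functions whose maximizers on $\mathcal X$ all lie at distance less than $2\sqrt d\,h$ from $z$. If $Q$ contains a point of gap at most $\varepsilon$, then (14) implies $f+\phi_Q\in E_Q$. For $u\in(0,1)$, (F2) and Hölder's inequality give
$$\Pr[f+\phi_Q\in E_Q]\le e^{C_0^2/(2u)}\Pr[f\in E_Q]^{1-u}.$$
A function belongs to at most $C$ of the sets $E_Q$, so $\sum_Q\Pr[f\in E_Q]\le C$. Summing over the $h^{-d}$ cells and using Hölder's inequality again,
$$\mathbb E\,N_f(\varepsilon,h)\le Ce^{C_0^2/(2u)}h^{-du}.$$
For $u\le\eta a/d$, this is at most a constant times $\varepsilon^{-\eta}$. Finally, a cell of side $h$ meets at most $(2+h/h')^d$ cells of any other side $h'$. This gives the general bound. ∎

### E. An Event of Positive Prior Probability

The lower bounds use the following event. Let $\mathcal X^+=[-1,2]^d$.

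**Lemma 5.** *For $0<\gamma<a$ and $L_0>0$, there are $c_0>0$ and an event $\mathcal E$ of positive prior probability on which $\|f\|_\gamma\le L_0$ on $\mathcal X^+$, and $f\le f^*-c_0$ on $\mathcal X^+\setminus[\frac14,\frac34]^d$.*

*Proof.* Let $z$ be the center of $\mathcal X$. Set $g=\lambda k(\cdot,z)$, with $\lambda>0$ small enough that $\|g\|_\gamma\le L_0/2$ on $\mathcal X^+$. By (F1), there is $c_0\in(0,L_0/2]$ with $g\le g(z)-3c_0$ outside $[\frac14,\frac34]^d$. The event that $\|f-g\|_\gamma\le c_0$ on $\mathcal X^+$ has both properties, and it has positive probability by (F2). ∎

### F. Proof of Lemma 4

We use a translation argument, an idea employed in one dimension in [7].

Suppose that the Bayesian regret is at most $T^b$ for infinitely many $T$, where $b<1/2$, and restrict attention to these horizons. Choose $\eta>0$ and $0<\gamma<a$ with $(1-b-\eta)/a>(1/2+\eta)/\gamma$. Define $\varepsilon$ and $\rho$ by
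$$\varepsilon=T^{b+\eta-1},\qquad \rho^\gamma=T^{-1/2-\eta}.$$
Let $u$ be independent of $f$ and uniform on the centered ball of radius $\rho$. By stationarity, $f_u=f(\cdot+u)$ has the same law as $f$. Take $\mathcal E$ from Lemma 5 with $L_0=1/4$. On $\mathcal E$ and for large $T$, we have $\max_{\mathcal X}f_u=\max_{\mathcal X^+}f=f^*$.

We claim that, on $\mathcal E$, every $x\in\mathcal X$ satisfies
$$(f_u(x)-f(x))^2\le C\rho^\gamma v,\qquad\text{where } v=\Delta_f(x)+\rho^\gamma\le1. \tag{15}$$
For $\gamma\le1$, this follows from Hölder continuity. For $1<\gamma<2$, a step of length $r\le1$ along the gradient gives $f^*\ge f(x)+r\|\nabla f(x)\|-Cr^\gamma$. Taking $r=v^{1/\gamma}$ yields $\|\nabla f(x)\|\le Cv^{1-1/\gamma}$. Hence
$$|f_u(x)-f(x)|\le\rho\|\nabla f(x)\|+C\rho^\gamma\le C\rho v^{1-1/\gamma}.$$
Squaring and using $v^{1-2/\gamma}\le\rho^{\gamma-2}$ proves (15).

By (F3), on $\mathcal E$,
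$$\mathrm{KL}(P_f\|P_{f_u})\le C\big(T^{-2\eta}+T^{-1/2-\eta}\,\mathbb E_fR_T\big). \tag{16}$$
Let $B$ be the event that at least half of the queries satisfy $f_u(x_t)\ge f^*-\varepsilon$. We have
$$1\le P_{f_u}(B^c)+P_f(B)+\mathrm{TV}(P_f,P_{f_u}).$$
Multiply by $\mathbb 1_{\mathcal E}$ and average over $f$ and $u$. All three terms tend to zero:

- The first is at most $2T^b/(T\varepsilon)=2T^{-\eta}$, by Markov's inequality.
- Under $P_f$, the queries are independent of $u$. On $\mathcal E$, the set $\{x\in\mathcal X^+:f(x)\ge f^*-\varepsilon\}$ lies in $\mathcal X$ once $\varepsilon<c_0$. The second term is therefore at most $C\rho^{-d}\,\mathbb E\,\mathrm{vol}\{x\in\mathcal X:\Delta_f(x)\le\varepsilon\}$. Lemma 3 with $h\asymp\varepsilon^{1/a}$ bounds this by $\rho^{-d}\varepsilon^{d/a}T^{o(1)}$, which vanishes by the choice of $\eta$ and $\gamma$.
- The third vanishes by (16), (F3) and Jensen's inequality.

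This contradicts $\Pr[\mathcal E]>0$. ∎

### G. Proof of Theorem 1(i)

Condition (7) with $s'=s$ gives $\theta(s)\ge(s+d)/(2s+d)>1/2$. Conditions (7) and (8) then show that each entry in (9) is at least $1-\theta(s)$. Thus $\delta(s)\ge1-\theta(s)$. Since $\theta,\beta\ge1/2$, the function $1/\delta$ is $2d$-Lipschitz in $1/s$. In particular, $\delta$ is continuous.

*Worst-case regret.* For large $T$, every $f\in\mathcal H(s,L)$ is $s_0$-regular for $s_0=\lfloor ns\rfloor/n\in\mathcal S$. Since $s_0\to s$, the first term in (6) is at most $T^{1-\delta(s)+o(1)}\le T^{\theta(s)+o(1)}$. By (11) and (9), every $s'\in\mathcal S$ satisfies
$$V_f(s')\lesssim T^{\delta(s')(1+d/s')}\le T^{\theta(s)}.$$
Lemma 2 gives the first bound in (1).

*Bayesian regret.* Lemma 3 gives, uniformly over $s\in[1/n,n]$ and $2^j\le\sqrt T$,
$$\mathbb E\,N_j(s)\le T^{o(1)}\,2^{jd(1/s-1/a)_+}. \tag{17}$$
Bounding the maximum over levels by a sum, we obtain
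$$\mathbb E\,V_f(s)\le T^{\delta(s)(1+d(1/s-1/a)_+)+o(1)}. \tag{18}$$
By (9), this is at most $T^{\beta(\nu)+o(1)}$.

Fix $0<\gamma<a$ and apply Lemma 2 with $s_0=\lfloor n\gamma\rfloor/n$. By (17), the first term in (6) has expectation at most $T^{1/2+(d/2)(1/\gamma-1/a)+o(1)}$. The algorithm does not depend on $\gamma$. Letting $\gamma\uparrow a$ and using $\beta(\nu)\ge1/2$ gives the second bound in (1). ∎

### H. Proof of Theorem 1(ii)

*Hidden peaks.* Fix $s$ and $L$. For small $\varepsilon$, choose a dyadic $h\asymp\varepsilon^{1/s}$ such that $\|2\varepsilon\psi((\cdot-z)/h)\|_s\le L/2$ for all $z$. This is possible because the norm is at most $C\varepsilon h^{-s}$.

Let $f\in\mathcal H(s,L/2)$. Call a cell $Q$ of side $h$ a *candidate* if it contains a point of gap at most $\varepsilon$. Let $z$ be its center, $Q^+$ the union of $Q$ and its neighbors, and $\tau_Q$ the number of queries in $Q^+$. Each point lies in at most $4^d$ of the sets $Q^+$.

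The function $f_Q=f+2\varepsilon\psi((\cdot-z)/h)$ belongs to $\mathcal H(s,L)$ and equals $f$ outside $Q^+$. For a candidate,
$$f_Q^*\ge f^*+\varepsilon,\qquad \mathrm{KL}(P_f\|P_{f_Q})\le2\varepsilon^2\,\mathbb E_f[\tau_Q]/\sigma^2. \tag{19}$$

If $\theta(s)=1$, order $s$ imposes no constraint. Otherwise, take $\varepsilon=T^{-b}$ with $0<b<\min\{1-\theta(s),1/2\}$. We claim that for large $T$, uniformly in $f$, every candidate satisfies $\mathbb E_f\tau_Q\ge\sigma^2/(16\varepsilon^2)$.

If not, (19) gives $\mathrm{TV}(P_f,P_{f_Q})\le1/4$, and Markov's inequality gives $P_f(\tau_Q\ge T/2)\le1/4$. Under $f_Q$, with probability at least $1/2$, half of the queries then fall outside $Q^+$, where the gap is at least $\varepsilon$. The expected regret on $f_Q$ is at least $T^{1-b}/4$, contradicting (1).

Consequently, if $M$ candidates have $\Delta_f\ge\varepsilon'$ throughout $Q^+$, then
$$\mathbb E_fR_T\ge c\,M\varepsilon'/\varepsilon^2. \tag{20}$$

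*Condition (7).* Let $\psi_0:\mathcal X\to[0,1]$ be smooth, with maximum one, and zero on $\{x^{(1)}\le1/2\}$. Take $f=\varepsilon\psi_0$. For large $T$, it lies in $\mathcal H(s,L/2)$ and in any given $\mathcal H(s',L')$. Inequality (20) applies with $M\asymp h^{-d}$ and $\varepsilon'=\varepsilon$, so $\theta(s')\ge b(1+d/s)$. Taking the supremum over $b$,
$$\theta(s')\ge\min\{1-\theta(s),\tfrac12\}\,(1+d/s).$$
With $s'=s$, this forces $\theta(s)>1/2$. Condition (7) follows.

*Condition (8).* Lemma 4 gives $\beta(\nu)\ge1/2$. This settles the case $s\ge a$, since $1-\theta(s)<1/2$.

For $s<a$, fix $\gamma\in(s,a)$. Take $\mathcal E$ from Lemma 5, with $L_0$ small enough that $f\in\mathcal H(s,L/2)$ on $\mathcal E$. On this event a maximizer $x^*$ lies in $[\frac14,\frac34]^d$, and $\nabla f(x^*)=0$ if $\gamma>1$. Hence $\Delta_f(x)\le C\|x-x^*\|^\gamma$. The candidates therefore cover a ball of radius $c\varepsilon^{1/\gamma}$, and their number is at least
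$$M_*=c\,(\varepsilon^{1/\gamma}/h)^d\asymp\varepsilon^{d/\gamma-d/s}. \tag{21}$$
This is a positive power of $T$.

We must discard the candidates that can be examined at little regret. Fix $\eta>0$ and set $\varepsilon'=\varepsilon^{a/\gamma+\eta}$. At most $3^dN_f(\varepsilon',h)$ cells have a point of gap below $\varepsilon'$ in $Q^+$. By Lemma 3,
$$\mathbb E\,N_f(\varepsilon',h)\le T^{o(1)}\big(1+\varepsilon^{1/\gamma+\eta/a}/h\big)^d=o(M_*).$$
By Markov's inequality, (20) applies with $M\ge M_*/2$ on an event of prior probability at least $\Pr[\mathcal E]-o(1)$. Therefore
$$\beta(\nu)\ge b\Big(2-\frac a\gamma-\eta+\frac ds-\frac d\gamma\Big).$$
Letting $\eta\downarrow0$, $\gamma\uparrow a$ and $b\uparrow1-\theta(s)$ proves (8). ∎

### I. Proof of Corollary 1

Complete the pair to a profile by assigning exponent one to every other order and smoothness. Every optimizer meets these additional requirements. For this profile, (7) and (8) reduce to the stated inequalities. Substituting $1-\theta=s/(2s+d)$ gives the last formula. ∎

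### J. Proof of Theorem 2

Lemma 1 and inequalities (10)–(13) do not depend on the grid or on the stopping rule. They therefore apply to a single search with $s\in[1/n,n]$. Put $\delta(s)=s/(2s+d)$, let $f$ be $s$-regular, and work on $\mathcal G$.

*The search.* By (10) and (13), a query in block $i\ge1$ has gap at most $18K\varepsilon_i$. Using (11) and (12), the regret of the search is
$$\lesssim\sum_{j\le J}2^jM_j(s)\lesssim V_f(s).$$
By Lemma 1, we have $f^*\le U\le f^*+3K\varepsilon_J$ and $\Delta_f(\hat x_J)\le3K\varepsilon_J$.

*The monitor.* The conditional mean of an increment of $Z$ is
$$p_t=\tfrac12-\Pr[\xi_t>U-f(x_t)\mid f,\text{ past},x_t].$$
By the maximal Azuma–Hoeffding inequality, $|Z-\sum p_t|\le\sqrt{T\Lambda}$ at all times, except with probability $2e^{-2\Lambda}$. The exception contributes $o(1)$ to the regret. Note also that $\sqrt{T\Lambda}\le\sqrt\Lambda\,T\varepsilon_J$.

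*(i)* Assumption 1 gives
$$p_t\ge c_\xi\min\{1,\Delta_f(x_t)\}\ge c_\xi\Delta_f(x_t)/\Lambda.$$
While $\mathsf B$ runs, $Z\le K\Lambda T\varepsilon_J+1$. Its rounds therefore cost $\lesssim T\varepsilon_J/c_\xi$. The rounds after a switch cost at most $3KT\varepsilon_J$. By (11), both $V_f(s)$ and $T\varepsilon_J$ are $\lesssim T^{(s+d)/(2s+d)}$, which proves (i).

*(ii)* Let $R^{\mathsf B}$ be the regret that this run of $\mathsf B$ would incur if it continued for $T$ rounds of its own, with Gaussian noise. Given $f$, it has the law of the regret of $\mathsf B$ alone. The rounds actually played by $\mathsf B$ cost at most $R^{\mathsf B}$.

The noise density is at most $1/\sigma$, so $p_t\le(\Delta_f(x_t)+3K\varepsilon_J)/\sigma$. A switch thus implies
$$K\Lambda T\varepsilon_J<\frac{R^{\mathsf B}+3KT\varepsilon_J}{\sigma}+\sqrt\Lambda\,T\varepsilon_J.$$
For large $T$, it follows that $R^{\mathsf B}\ge\sigma K\Lambda T\varepsilon_J/2$. The rounds after a switch therefore cost at most $6R^{\mathsf B}/(\sigma\Lambda)$.

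Since $s<\nu$, objectives that are not $s$-regular contribute $o(1)$. By (18), the Bayesian regret is at most
$$\Big(1+\frac6{\sigma\Lambda}\Big)\mathbb E R^{\mathsf B}+T^{q+o(1)},\qquad q=\frac{s+d(1-s/a)_+}{2s+d}.$$
The condition $s>a/2$ gives $q<1/2$. By Lemma 4, the last term is $o(\mathbb ER^{\mathsf B})$. ∎

### K. Proof of Theorem 3

Put $q=d/s-d/a>0$.

*Upper bound.* Run search $s$ alone, without a stopping rule, until the queries run out. Level $0$ uses $\lesssim1$ queries, so it is completed for large $T$. Output $[\ell_j,\ell_j+3K\varepsilon_j]$, where $j$ is the last completed level. By Lemma 1, the coverage tends to one uniformly on $\mathcal H(s,L)$.

For $s$-regular $f$, on $\mathcal G$, we have $4^j\le T$. Since level $j+1$ is not completed, (11) and (12) give
$$T\lesssim\sum_{i\le j+1}4^iM_i(s)\lesssim2^{j(2+q)}Y,\qquad Y=\sum_{i:\,2^i\le\sqrt T}2^{-iq}N_i(s).$$
By (17), $\mathbb EY\le T^{o(1)}$. Jensen's inequality bounds the contribution of this case to the expected width by $T^{-1/(2+q)+o(1)}$. The remaining cases have probability smaller than every power of $T$, and the width never exceeds $3K$.

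*Lower bound.* Fix $\gamma\in(s,a)$ and set $\varepsilon=T^{-b}$ with $b>1/(2+d/s-d/\gamma)$. Use the candidates and the event $\mathcal E$ of Appendix H. On $\mathcal E$, some candidate has $\mathbb E_f\tau_Q\le4^dT/M_*$. By (19) and (21),
$$\mathrm{KL}(P_f\|P_{f_Q})\le CT\varepsilon^{2+d/s-d/\gamma}\to0,$$
uniformly on $\mathcal E$.

Both $f$ and $f_Q$ belong to $\mathcal H(s,L)$. Under $P_f$, the interval therefore contains both $f^*$ and $f_Q^*\ge f^*+\varepsilon$ with probability at least $1-2\alpha-o(1)$. Its expected width under the prior is at least $\Pr[\mathcal E]\,(1-2\alpha-o(1))\,T^{-b}$. Letting $\gamma\uparrow a$ and $b\downarrow1/(2+q)$ completes the proof. ∎
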